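# The Pythagorean theorem for information projections with countably many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csiszár and Matúš proved a Pythagorean identity for linear families and extended exponential families defined by finitely many statistics. We determine when it remains true for countably many. On a standard Borel space, it holds for all linear families of the given statistics and all reference measures if and only if any two sets that carry probability measures with equal means also carry finitely supported ones with equal means. A sufficient condition relative to a fixed dominating measure is proved on arbitrary measurable spaces. The results apply to martingale constraints in finite discrete time, and to two marginal constraints under a dominating product measure. In both cases finitely many arbitrary moment constraints may be added. For any three or more non-nested marginals on a product of nonatomic spaces, the identity fails for some reference measure with positive density.

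## 1. Introduction

Let $(X,\mathcal X)$ be a measurable space. The I-divergence $D(P\|Q)$ of probability measures (pm's) $P,Q$ on $X$ is $\int\ln\frac{dP}{dQ}\,dP$ when $P\ll Q$, and $+\infty$ otherwise. If an argument of $D$ is a set of pm's, the infimum over that set is meant. The I-closure of a set $\mathcal S$ is $cl_I(\mathcal S)=\{R: D(\mathcal S\|R)=0\}$.

### 1.1. Pythagorean identities

Fix a sequence $f=(f_1,f_2,\dots)$ of real measurable functions on $X$, and let $V$ be the linear span of $1,f_1,f_2,\dots$. A pm $P$ has *mean* $a\in\mathbb R^{\mathbb N}$ if each $f_i$ is $P$-integrable with integral $a_i$. The pm's with mean $a$ form the *linear family* $\mathcal L=\mathcal L_a$.

By a theorem of Topsøe [19], restated in [8, Theorem 1], if $D(\mathcal L\|Q)$ is finite then exactly one pm $R$ satisfies

$$D(P\|Q)\ge D(P\|R)+D(\mathcal L\|Q),\qquad P\in\mathcal L. \tag{1}$$

It is called the *generalized I-projection* of $Q$ to $\mathcal L$. Every minimizing sequence $P_n\in\mathcal L$ satisfies $D(P_n\|R)\to0$, and hence converges to $R$ in variation. If $R\in\mathcal L$, it is the true I-projection.

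For finitely many statistics, the main theorem of Csiszár and Matúš [8, Theorem 3] says much more. Let $ext(\mathcal E)$ be the extension of an exponential family $\mathcal E$, and suppose that $D(\mathcal L\|ext(\mathcal E))$ is finite. Then $cl_I(\mathcal L)\cap ext(\mathcal E)$ contains exactly one pm $R$, and

$$D(P\|Q)=D(P\|R)+D(\mathcal L\|Q),\qquad P\in\mathcal L,\ Q\in ext(\mathcal E). \tag{2}$$

The only structural hypothesis in that theorem is finite dimension. We replace it by a condition that is necessary and sufficient.

Say that $f$ satisfies the *overlap condition* for a finite measure $\mu$ if

$$\sup_{v\in V}\,\big[P(v>0)-P'(v>0)\big]<1\quad\text{whenever } P,P'\ll\mu \text{ have the same mean.} \tag{3}$$

Thus half-spaces cannot tell two pm's with the same mean apart with arbitrarily small error.

Exponential families and their extensions are defined for countably many statistics in Section 2. For finitely many, the definitions agree with those of [8]. Convex hulls consist of finite convex combinations, with no closure taken.

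**Theorem 1.** *If $X$ is a standard Borel space, the following assertions about $f$ are equivalent.*

*(i) Equality holds in (1) for all $\mathcal L$ and $Q$ with $D(\mathcal L\|Q)$ finite, and all $P\in\mathcal L$.*

*(ii) For all $\mathcal L$ and $\mathcal E$ with $D(\mathcal L\|ext(\mathcal E))$ finite, $cl_I(\mathcal L)\cap ext(\mathcal E)$ contains exactly one pm $R$, and (2) holds.*

*(iii) A linear family and an exponential family have at most one common member.*

*(iv) The overlap condition holds for every $\mu$.*

*(v) If measurable sets $A$ and $B$ carry pm's with the same mean, then the convex hulls of $f(A)$ and $f(B)$ intersect.*

*If these assertions fail, then for every $\Delta>0$ there are a linear family $\mathcal L$ and mutually equivalent pm's $P,Q,R$ such that $P\in\mathcal L$, $R$ is the true I-projection of $Q$ to $\mathcal L$, and*

$$D(P\|Q)=D(P\|R)+D(R\|Q)+\Delta<\infty .$$

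Sufficiency is proved in a stronger form. On any measurable space, the overlap condition for one measure $\mu$ gives the conclusion of (ii) for the family based on $\mu$ (Theorem 2). Finitely many statistics always satisfy the condition, so the theorem of [8] is a special case. No boundedness, exponential moments, constraint qualification or existence of a true projection is assumed.

*Remark 1.* Theorem 1 concerns all linear families of $f$ and all reference measures at once. An individual pair $\mathcal L,Q$ may satisfy the identity although (v) fails. For a fixed discrete $\mu$, applying the theorem to the support of $\mu$ shows that (3) is necessary and sufficient for equality in (1) for all $\mathcal L$ and all $Q\ll\mu$. For a fixed nondiscrete $\mu$ we prove sufficiency only.

### 1.2. Structure of the paper

Section 2 defines the extension of an exponential family. Section 3 contains the main tool, a decomposition of the difference of two pm's with equal means into pieces that preserve the constraints. The identity is proved in Section 4 and the converse in Section 5.

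Section 6 treats conditional moments and marginals. Theorem 3 there identifies the systems of marginals for which the identity always holds under a nonatomic product measure. Examples are in Section 7, and one compactness argument is deferred to Appendix A.

### 1.3. Previous results

The identity originates with Chentsov [4] and Csiszár [5]. For arbitrary constraints, [5] shows that the log-density of a true I-projection $R$ lies in the $L^1(R)$-closure of their span. It has also been known since [5] that equality can fail with infinitely many constraints. Generalized projections under infinite-dimensional constraints were studied by Csiszár [6] and Léonard [13], and generalized maximum likelihood estimates in [9].

Identity (2) was later extended to Bregman distances by Csiszár and Matúš [10], who list finite dimension of the moment map among the limitations of their framework. Weis [20] proved a version for matrix algebras. We know of no earlier necessary and sufficient condition on the statistics.

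Two infinite-dimensional cases have theories of their own. For two marginals and a reference measure dominated by a product, the identity rests on a factorization of the density; see [5], [16], [14]. For martingale measures of locally bounded processes, also in continuous time, it corresponds to a martingale property of optimal portfolios; see Kabanov and Stricker [12] and Schachermayer [17]. True projections exist in those settings. Section 6 allows unbounded increments in finite discrete time, and additional unbounded moment constraints, where true projections need not exist.

Several ideas below are borrowed. Lemma 2 is an analogue for measures of Rockafellar's conformal decomposition of vectors [15], proved by a standard separation and exhaustion argument. Extreme annihilating measures and their connection with density in $L^1$ come from de Branges [3] and Douglas [11]. Finitely supported measures with equal moments are central to the work of Beiglböck and Griessler [2] on linear costs. Example 1 exploits an observation of Simons [18]: the expectation of a sum of three random variables is not determined by their marginals.

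## 2. Extensions of exponential families

For a finite measure $\nu$, let $V[\nu]$ be the closure of $V$ under convergence in $\nu$-measure, within the real measurable functions. It is a linear space, and $V[\nu]\subseteq V[\nu']$ if $\nu'\ll\nu$. Membership is local: if $A_n$ increases to a set of full measure and $g\in V[\nu|_{A_n}]$ for all $n$, then $g\in V[\nu]$.

The *exponential family* based on a nonzero finite measure $\mu$ is

$$\mathcal E=\mathcal E_\mu=\Big\{Q\text{ a pm equivalent to }\mu:\ \ln\tfrac{dQ}{d\mu}\in V[\mu]\Big\}.$$

Choose $c_i>0$ with $\mu(|f_i|>c_i)\le2^{-i}$. By the Borel–Cantelli lemma,

$$\Psi=1+\sup_i|f_i|/c_i$$

is finite $\mu$-a.e. For each $v\in V$, a multiple of $\Psi$ bounds $|v|$, and we call $\Psi$ an *envelope* for $\mu$. The pm with $\mu$-density proportional to $1/\Psi$ is equivalent to $\mu$ and has a mean.

The *essential support* of a nonempty set $\mathcal S$ of pm's dominated by $\mu$ is the smallest set, modulo $\mu$-null sets, that carries all of them. It can be written as $\bigcup_j\{dP_j/d\mu>0\}$ for a sequence $P_j\in\mathcal S$, by maximizing the measure of such unions.

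The *convex core* $cc(\mu)$ is the convex set of means of pm's dominated by $\mu$. A *face* is a nonempty convex set $F\subseteq cc(\mu)$ such that $tb+(1-t)c\in F$, with $b,c\in cc(\mu)$ and $0<t<1$, forces $b,c\in F$. Let $X_F$ be the essential support of the pm's $P\ll\mu$ with mean in $F$, and let $\mu^F=\mu|_{X_F}$. Define

$$\mathcal E^F=\mathcal E_{\mu^F},\qquad ext(\mathcal E)=\bigcup\{\mathcal E^F: F\text{ a face of }cc(\mu)\}.$$

The face $F=cc(\mu)$ gives $\mathcal E$ itself.

**Lemma 1.** *Every $a\in cc(\mu)$ lies in a smallest face $F(a)$, and $X_{F(a)}$ is the essential support of $\{P\in\mathcal L_a:P\ll\mu\}$.*

*Proof.* Let $F(a)$ consist of those $b\in cc(\mu)$ for which $a=tb+(1-t)c$ with some $c\in cc(\mu)$ and $0<t<1$. This set contains $a$ and lies in every face containing $a$. It is convex, because the defining condition says that $a+\varepsilon(a-b)\in cc(\mu)$ for all small $\varepsilon>0$. If such a $b$ equals $\tau b'+(1-\tau)b''$ with $b',b''\in cc(\mu)$ and $0<\tau<1$, then $a=t\tau b'+(1-t\tau)c'$ for some $c'\in cc(\mu)$. Thus $b'\in F(a)$, and likewise $b''\in F(a)$, so $F(a)$ is a face.

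If $P,P'\ll\mu$ have means $b,c$ as above, then $tP+(1-t)P'$ belongs to $\mathcal L_a$ and dominates $P$. This proves the second assertion. ∎

*Remark 2.* For $f=(f_1,\dots,f_d)$ we recover the extension of [8]. Every function in $V[\nu]$ then agrees a.e. with a member of $V$, since finite-dimensional subspaces are closed. By [7, Theorem 3], $cc(\mu)$ is the convex core of the image measure $\mu_f$. A pm dominated by $\mu_f$ with mean in $F$ is carried by $cl(F)$ [7, Corollary 6], and the restriction of $\mu_f$ to $cl(F)$ has convex core $F$ [7, Lemma 3]. Hence $X_F=f^{-1}(cl(F))$ modulo $\mu$. Finally, $F(a)$ is the face with $a$ in its relative interior.

## 3. Auxiliary results

It is convenient to formulate the overlap condition for a linear space $U$ of measurable functions that need not contain the constants. Let $w=w^+-w^-$ be a finite signed measure, with sign $s=dw/d|w|\in\{-1,1\}$.

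We say that $w$ *annihilates* $U$ if every $u\in U$ is $|w|$-integrable and $\int u\,dw=0$. We say that $U$ *separates* $w$ if

$$|w|(su_n\le0)\to0\quad\text{for some sequence }u_n\in U.$$

The space $U$ has *property $O(\mu)$* if it separates no nonzero $w\ll\mu$ that annihilates it. This property passes from $\mu$ to every finite measure dominated by $\mu$.

For $U=V$, property $O(\mu)$ is equivalent to (3). If $V$ separates a nonzero annihilating $w$, then $w^+$ and $w^-$ have equal mass, and their normalizations violate (3). Conversely, suppose that $P,P'$ have the same mean, $P(v_n>0)\to1$ and $P'(v_n>0)\to0$. Then $P\perp P'$, and the functions $v_n-\varepsilon_n$ separate $P-P'$ if $\varepsilon_n>0$ is chosen with $P(0<v_n\le\varepsilon_n)\le1/n$.

**Lemma 2.** *Let $U$ have property $O(\mu)$, and let $w\ll\mu$ annihilate $U$. Let $A_n$ be increasing measurable sets with $|w|(X\setminus A_n)\to0$. Then there are measurable functions $h_k\ge0$, with $\sum_kh_k=1$ $|w|$-a.e., such that each $w_k=h_kw$ annihilates $U$ and is carried by one of the sets $A_n$.*

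*Proof.* Suppose $w\ne0$ and put $\nu=|w|$. We first find one nonzero piece. In $L^1(\nu|_{A_n})$ consider the convex cone

$$C_n=\{su-\varphi:\ u\in U,\ \varphi\ge0\text{ integrable}\}.$$

Suppose that the constant $1$ lies in the closure of every $C_n$. Choose $u_n,\varphi_n$ with $\int_{A_n}|1-su_n+\varphi_n|\,d\nu<1/n$. The integrand is at least $1$ where $su_n\le0$, so

$$\nu(su_n\le0)\le1/n+\nu(X\setminus A_n)\to0.$$

This contradicts $O(\mu)$.

Hence, for some $n$, the Hahn–Banach theorem gives a bounded $h$, vanishing off $A_n$, such that $\int h\,d\nu>0$ and $\int h(su-\varphi)\,d\nu\le0$ for all $u,\varphi$ as above. It follows that $h\ge0$ a.e. and that $hw$ annihilates $U$. After scaling, $h\le1$.

Now construct $h_1,h_2,\dots$ recursively. At step $k$, call $h$ admissible if $0\le h\le1-\sum_{j<k}h_j$, if $h$ vanishes off some $A_n$, and if $hw$ annihilates $U$. Choose an admissible $h_k$ whose $\nu$-integral is at least half the supremum over all admissible functions.

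Put $r=1-\sum_kh_k$. By dominated convergence, $rw$ annihilates $U$. If $rw\ne0$, the first part of the proof, applied to $rw$, yields a function with positive integral that is admissible at every step. This is impossible, since $\int h_k\,d\nu\to0$. Thus $r=0$ a.e. ∎

**Lemma 3.** *Property $O(\mu)$ is preserved when finitely many measurable functions are adjoined to $U$. In particular, every finite-dimensional space has it.*

*Proof.* The space $\{0\}$ separates no nonzero measure, so it suffices to treat the adjunction of one function $\varphi$.

Suppose that a nonzero $w\ll\mu$ annihilates $U'=U+\mathbb R\varphi$ and is separated by $u_n\in U'$. Pass to a subsequence with $\sum_n|w|(su_n\le0)<\infty$. Apply Lemma 2 to $U$, $w$ and the sets $A_n=\bigcap_{m\ge n}\{su_m>0\}$.

The numbers $\int\varphi\,dw_k$ sum to zero. So either one of them vanishes for a nonzero piece, or two have opposite signs. A positive combination of at most two pieces is therefore a nonzero measure $hw$, with $h\ge0$, that annihilates $U'$ and is carried by some $A_n$. But $\int u_nh\,dw=\int su_nh\,d|w|>0$, a contradiction. ∎

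The next lemma says that limits in measure of the constraints are again constraints, under one-sided integrability only.

**Lemma 4.** *Assume the overlap condition for $\nu$. Let $P,P'\ll\nu$ have the same mean, and let $g\in V[\nu]$ satisfy $g^-\in L^1(P)$ and $g^+\in L^1(P')$. Then $g$ is integrable under both pm's, and $\int g\,dP=\int g\,dP'$.*

*Proof.* Take $v_m\in V$ converging to $g$ $\nu$-a.e. By Egorov's theorem, the convergence is uniform on each member of a sequence $A_n$ increasing to a set of full measure. Decompose $w=P-P'$ by Lemma 2. Uniform convergence shows that $g$ is $|w_k|$-integrable and that $\int g\,dw_k=0$. Equivalently,

$$\int(sg)^+h_k\,d|w|=\int(sg)^-h_k\,d|w|.$$

Summing over $k$, and using $w^+\le P$ and $w^-\le P'$, we get

$$\int(sg)^+\,d|w|=\int(sg)^-\,d|w|=\int g^-\,dw^++\int g^+\,dw^-<\infty .$$

Thus $g\in L^1(|w|)$ and $\int g\,dw=0$. The common part $P-w^+=P'-w^-$ is bounded by both $P$ and $P'$, so it also integrates $g$. The assertion follows. ∎

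**Lemma 5.** *Assume the overlap condition for $\mu$. Let $\mathcal S$ be a nonempty convex set of pm's dominated by $\mu$, with essential support $Y$. Suppose that $\mathcal S$ contains every pm of the form $M+w$, where $M\in\mathcal S$ and $w$ annihilates $V$ and has bounded $\mu$-density. If $P,P_0\ll\mu$ have the same mean and $P_0(Y)=1$, then $P(Y)=1$.*

*Proof.* Denote $\mu$-densities by lower-case letters. Choose $P_j\in\mathcal S$, $j\ge1$, with $Y=\bigcup_{j\ge1}\{p_j>0\}$, and put $M_n=(P_1+\dots+P_n)/n\in\mathcal S$. Since $p_0=0$ a.e. off $Y$, the sets

$$A_n=\{p_0\le n(p_1+\dots+p_n),\ \ p+p_0\le n\}$$

increase to a set of full $\mu$-measure.

Decompose $P-P_0$ by Lemma 2. A piece $w_k$ carried by $A_n$ has bounded density and satisfies $w_k^-\le P_0|_{A_n}\le n^2M_n$. Hence $M_n+n^{-2}w_k$ is a pm, and it belongs to $\mathcal S$. Each $w_k$ is therefore carried by $Y$, and so is $P=P_0+\sum_kw_k$. ∎

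We shall use the standard inequality

$$\int\varphi\,dP\le D(P\|Q)+\ln\int e^\varphi\,dQ, \tag{4}$$

valid for measurable $\varphi$ bounded below.

Suppose that $R\ll Q$ and $g=\ln\frac{dR}{dQ}$, a function that is finite $R$-a.e. Then $\int e^{-g}\,dR\le1$. Applying (4) to $g^-$, with $R$ in place of $Q$, shows that

$$g^-\in L^1(P)\quad\text{and}\quad D(P\|Q)=D(P\|R)+\int g\,dP,\qquad\text{if }D(P\|R)<\infty. \tag{5}$$

Both sides of the equation may equal $+\infty$.

The last lemma does not need the overlap condition. For true projections it follows from the result of [5] recalled in Subsection 1.3.

**Lemma 6.** *If $D(\mathcal L\|Q)$ is finite and $R$ is the generalized I-projection, then $R\ll Q$ and $g=\ln\frac{dR}{dQ}$ belongs to $V[R]$.*

*Proof.* Let $P_n\in\mathcal L$ be a minimizing sequence with finite divergences from $Q$. It converges to $R$ in variation, so $R\ll Q$. By (1) and (5),

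$$\int g\,dP\ge D(\mathcal L\|Q)=\lim_n\int g\,dP_n\qquad\text{for }P\in\mathcal L\text{ with }D(P\|R)<\infty. \tag{6}$$

Pass to a subsequence with $dP_n/dR\to1$ $R$-a.e. If $\Psi$ is an envelope for $R$, the sets

$$A_m=\{|g|\le m,\ \ \Psi\le m,\ \ dP_n/dR\ge\tfrac12\text{ for all }n\ge m\}$$

increase to a set of full $R$-measure.

Let $h$ vanish off $A_m$, with $|h|\le\frac12$ and $\int vh\,dR=0$ for all $v\in V$. For $n\ge m$, the measures $P_n\pm hR$ belong to $\mathcal L$. They are bounded by $2P_n$, so their divergences from $R$ are finite. Substituting them in (6) and letting $n\to\infty$ gives $\int gh\,dR=0$.

By the Hahn–Banach theorem, $g$ lies in the closure of $V$ in $L^1(R|_{A_m})$. This holds for every $m$, so $g\in V[R]$. ∎

## 4. Pythagorean theorem under the overlap condition

In this section the measurable space is arbitrary.

**Theorem 2.** *Suppose that $f$ satisfies the overlap condition for $\mu$. Let $\mathcal E=\mathcal E_\mu$ and $\mathcal L=\mathcal L_a$, with $D(\mathcal L\|ext(\mathcal E))$ finite. Then $a\in cc(\mu)$, and $cl_I(\mathcal L)\cap ext(\mathcal E)$ contains exactly one pm $R$. This pm belongs to $\mathcal E^{F(a)}$, it satisfies (2), and no other pm does.*

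*Proof.* Take any $Q\in ext(\mathcal E)$ with $D(\mathcal L\|Q)$ finite, say $Q\in\mathcal E^G$. Let $R$ be its generalized I-projection and put $g=\ln\frac{dR}{dQ}$. Fix $P_0\in\mathcal L$ with $D(P_0\|Q)$ finite. Since $P_0\ll\mu$, we have $a\in cc(\mu)$.

*Step 1: $R\in\mathcal E^{F(a)}$.* Let $P\in\mathcal L$ with $P\ll\mu$. Apply Lemma 5 to the set of pm's dominated by $\mu$ with mean in $G$. Since $P_0$ is carried by $X_G$, so is $P$. Thus $P\ll Q$.

Apply Lemma 5 again, with $Q$ in place of $\mu$ and $\mathcal S=\{M\in\mathcal L:D(M\|Q)<\infty\}$. Its hypothesis holds because a bounded change of density preserves finiteness of the divergence. By (1), all members of $\mathcal S$ are dominated by $R$. Their essential support therefore lies in $\{dR/dQ>0\}$ modulo $Q$, and we conclude that $P\ll R$.

Lemma 1 now gives $\mu^{F(a)}\ll R$. Conversely, $R$ is a variation limit of members of $\mathcal L$ dominated by $\mu$, so $R\ll\mu^{F(a)}$. Finally,

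$$\ln\frac{dR}{d\mu^{F(a)}}=g+\ln\frac{dQ}{d\mu^G}\qquad R\text{-a.e.}$$

The first term belongs to $V[R]$ by Lemma 6, and the second belongs to $V[\mu^G]\subseteq V[R]$. Hence $R\in\mathcal E^{F(a)}$. In particular, $R\in cl_I(\mathcal L)\cap ext(\mathcal E)$.

*Step 2: equality in (1).* Let $P\in\mathcal L$. If $D(P\|R)=\infty$, both sides of (1) are infinite. Otherwise $g^-\in L^1(P)$, by (5). The function $g\in V[R]$ is integrable under each member $P_n$ of the minimizing sequence in (6). Lemma 4, with $\nu=R$, gives

$$\int g\,dP=\int g\,dP_n\to D(\mathcal L\|Q).$$

Substitution in (5) proves the equality.

*Step 3: uniqueness.* Let $R'\in cl_I(\mathcal L)\cap ext(\mathcal E)$. This pm is its own generalized I-projection, so $R'\in\mathcal E^{F(a)}$ by Step 1. Thus $R$ and $R'$ are equivalent, and $u=\ln\frac{dR}{dR'}\in V[R]$.

Choose $P_n,P_n'\in\mathcal L$ such that $D(P_n\|R)$ and $D(P'_n\|R')$ are finite and tend to zero. By (5), $u^-\in L^1(P_n)$ and $u^+\in L^1(P_n')$. Lemma 4 shows that $u$ has the same finite integral under $P_n$ and $P_n'$. Adding two instances of (5), we obtain

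$$D(P_n\|R')+D(P_n'\|R)=D(P_n\|R)+D(P_n'\|R')\to0.$$

So $P_n$ converges in variation to both $R$ and $R'$, and $R=R'$.

Consequently $R$ does not depend on $Q$, and Step 2 proves (2) whenever $D(\mathcal L\|Q)$ is finite. For the other $Q\in ext(\mathcal E)$, both sides are infinite. If a pm $R''$ also satisfies (2), the choice $Q=R$ gives $D(P_n\|R'')=D(P_n\|R)\to0$, whence $R''=R$. ∎

**Corollary 1.** *Under the overlap condition for $\mu$, equality holds in (1) for every $\mathcal L$ and every pm $Q\ll\mu$ with $D(\mathcal L\|Q)$ finite. The true I-projection of such a $Q$ exists if and only if $\mathcal L$ meets $ext(\mathcal E_Q)$.*

**Corollary 2.** *In Theorem 2, if $P\in\mathcal L$ and $D(P\|ext(\mathcal E))$ is finite, then $R$ is the unique minimizer of $D(P\|\cdot)$ on $ext(\mathcal E)$.*

*Proofs of Corollaries 1 and 2.* For the first, apply Theorem 2 to $\mathcal E_Q$, which contains $Q$. Both conditions in the second sentence are equivalent to $R\in\mathcal L$. For the second, the last term of (2) vanishes exactly at $Q=R$. ∎

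## 5. Necessity of the condition

The converse rests on the following lemma, proved in Appendix A.

**Lemma 7.** *Let $X$ be standard Borel, and let disjoint measurable sets $A,B$ carry pm's with the same mean. Then there is a signed measure $w$ annihilating $V$ such that*

*(a) $w^+$ and $w^-$ are pm's carried by $A$ and $B$, respectively;*

*(b) if $h$ is bounded and measurable and $hw$ annihilates $V$, then $h$ is constant $|w|$-a.e.*

*Proof of Theorem 1.* Theorem 2 gives (iv)⇒(ii). Assertion (ii) implies (i) because $Q\in\mathcal E_Q$, and it implies (iii) because $\mathcal E\subseteq ext(\mathcal E)$.

To prove (v)⇒(iv), suppose that $P,P'$ violate (3). Choose $v_n\in V$ with $P(v_n\le0)+P'(v_n>0)\le2^{-n}$. Then $P$ and $P'$ are carried, respectively, by

$$A=\{v_n>0\text{ eventually}\},\qquad B=\{v_n\le0\text{ eventually}\}.$$

A common point of the convex hulls of $f(A)$ and $f(B)$ would give finitely supported pm's on $A$ and on $B$ with equal integrals of every $v\in V$. This is impossible for $v=v_n$ with $n$ large. So (v) fails.

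It remains to assume that (v) fails, and to deduce the last assertion of the theorem and the failure of (iii). Let $A,B$ violate (v); they are necessarily disjoint. Take $w$ from Lemma 7 and put $\nu=|w|$.

Since the convex hulls are disjoint, $w^+$ and $w^-$ are not both finitely supported. By symmetry, assume that $w^+$ is not. There are then disjoint sets $E_n\subseteq A$ with $\nu(E_n)>0$ and $\sum_n n\,\nu(E_n)<\infty$. Put $\psi=\sum_n n1_{E_n}\in L^1(\nu)$.

*Step 1: a moment condition that leaves one direction.* The space $V$ is dense in the hyperplane

$$H=\Big\{u\in L^1(\nu):\int u\,dw=0\Big\}.$$

Indeed, if $h\in L^\infty(\nu)$ satisfies $\int vh\,d\nu=0$ for all $v\in V$, then $(hs)w$ annihilates $V$. By (b), $h$ is a multiple of $s$, so the corresponding functional vanishes on $H$.

Let $\mathcal C$ be a countable algebra generating $\mathcal X$. For $C\in\mathcal C$, the function $u_C=1_C-w(C)1_A$ belongs to $H$. We can therefore choose $v_{C,n}\in V$ so close to $u_C$ that

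$$\Phi=\sum_{C\in\mathcal C}\sum_{n\ge1}|v_{C,n}-u_C|$$

is $\nu$-integrable.

Suppose that $w'\ll\nu$ annihilates $V$ and that $\int\Phi\,d|w'|<\infty$. Then $v_{C,n}\to u_C$ in $L^1(|w'|)$, so $\int u_C\,dw'=0$. This says that $w'(C)=w'(A)w(C)$ for all $C\in\mathcal C$. Hence

$$w'=w'(A)\,w. \tag{7}$$

*Step 2: the three pm's.* Put $c=1+\int e^{-\psi}d\nu$ and

$$R=\frac{w^-+e^{-\psi}\nu}{c},\qquad P=\frac{w^++e^{-\psi}\nu}{c}=R+\frac wc .$$

These pm's are equivalent to $\nu$, are bounded by $2\nu$, and have the same mean. Let $\mathcal L$ be their linear family. Since $dP/dR\le1+e^\psi$ and $\psi\in L^1(\nu)$, the divergence $D(P\|R)$ is finite.

Given $\Delta>0$, set $g=\Phi+\gamma1_A+\beta$. Choose the constant $\gamma$ so that $\int g\,dw=c\Delta$, and then $\beta$ so that $Q=e^{-g}R$ is a pm. The divergence $D(R\|Q)=\int g\,dR$ is finite.

Let $P'\in\mathcal L$ have finite divergence from $Q$. Since $\int e^\Phi dQ<\infty$, inequality (4) gives $\int\Phi\,dP'<\infty$. By (7), $P'=R+tw/c$ for some real $t$. On $E_n$ the $\nu$-density of $P'$ is $(e^{-n}+t)/c$. This is nonnegative for every $n$, so $t\ge0$.

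For every pm of the form $P'=R+tw/c$, the function $g$ is $P'$-integrable, and

$$D(P'\|Q)=D(P'\|R)+\int g\,dP'=D(P'\|R)+D(R\|Q)+t\Delta .$$

It follows that $R$ is the true I-projection of $Q$. The choice $t=1$ gives the last assertion of the theorem, and shows that (i) fails.

*Step 3: failure of (iii).* For bounded measurable $u$, the functions

$$u-\frac{\int u\,dw}{\nu(E_n)}\,1_{E_n}$$

belong to $H\subseteq V[\nu]$ and converge to $u$ in $\nu$-measure. Thus $V[\nu]$ contains all bounded measurable functions, and hence all real measurable functions. The distinct members $P,R$ of $\mathcal L$ therefore both belong to $\mathcal E_\nu$. ∎

## 6. Conditional moments and marginals

### 6.1. Conditional moments

**Proposition 1.** *Let $X$ be standard Borel, let $\mathcal A_1\subseteq\dots\subseteq\mathcal A_T$ be finitely many countable algebras of measurable sets, and let $\xi_t:X\to\mathbb R^{d_t}$ be measurable. Suppose that $f$ consists of the coordinates of $1_A\xi_t$, for $A\in\mathcal A_t$ and $1\le t\le T$, together with finitely many other measurable functions. Then assertions (i)–(v) of Theorem 1 hold.*

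*Proof.* Let $U$ have a countable spanning set and property $O(\mu)$ for all $\mu$. Let $\mathcal A$ be a countable algebra. We claim that $U^{\mathcal A}=\operatorname{span}\{1_Au:A\in\mathcal A,\ u\in U\}$ also has property $O(\mu)$ for all $\mu$.

Otherwise $U^{\mathcal A}$ separates some $w=s\nu$ that annihilates it, where $\nu=|w|$ is a pm. Passing to a subsequence, we have $u_n\in U^{\mathcal A}$ with $su_n>0$ eventually, $\nu$-a.e. Let $\nu_x$ be a regular conditional distribution of $\nu$ given $\sigma(\mathcal A)$. By countability, the following hold simultaneously for $\nu$-almost every $x$:

- $\nu_x(A)=1_A(x)$ for all $A\in\mathcal A$;
- $s\nu_x$ annihilates $U$;
- $su_n>0$ eventually, $\nu_x$-a.e.

By the first property, each $u_n$ agrees $\nu_x$-a.e. with a member of $U$. Thus $U$ separates $s\nu_x$. This contradiction proves the claim.

Start with $U_{T+1}=\{0\}$. Obtain $U_t$ from $U_{t+1}$ by adjoining the coordinates of $\xi_t$ and then applying the above operation with $\mathcal A=\mathcal A_t$. Lemma 3 and the claim show that each $U_t$ has property $O(\mu)$ for all $\mu$. Because the algebras increase, $U_1$ is spanned by the coordinates of the functions $1_A\xi_t$ in the statement. One more application of Lemma 3 gives (iv). ∎

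For example, take $X=(\mathbb R^d)^T$ and $\xi_t=x_t$, and let $\mathcal A_t$ generate $\sigma(x_1,\dots,x_{t-1})$. The identity then holds for the set of laws of martingale difference sequences, with any finite number of additional moment constraints, and for every $Q$ at finite divergence from that set.

### 6.2. Marginals

Let $X=X_1\times\dots\times X_N$ be a product of standard Borel spaces, and let $\lambda=\lambda_1\otimes\dots\otimes\lambda_N$ be a product of pm's. Let $I_1,\dots,I_k$ be subsets of $\{1,\dots,N\}$, none contained in another. For each $j$, choose a countable algebra generating $\sigma(x_{I_j})$, and let $f$ list the indicators of the members of these algebras. A linear family is then a set of pm's with prescribed $I_j$-marginals.

**Theorem 3.** *(i) If $k\le2$, then $f$ satisfies the overlap condition for every $\mu\ll\lambda$, also after finitely many measurable functions are adjoined. Hence Theorem 2 and its corollaries apply.*

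*(ii) If $k\ge3$ and all $\lambda_i$ are nonatomic, there are a linear family $\mathcal L$ and a pm $Q$ equivalent to $\lambda$ such that the true I-projection exists, and (1) is strict for some $P\in\mathcal L$ with $D(P\|Q)$ finite.*

*Proof.* (i) By Lemma 3 we may disregard the additional functions. If $k=1$, put $I_2=\emptyset$. Write $x,y,z$ for the groups of coordinates in $I_1\setminus I_2$, $I_2\setminus I_1$ and $I_1\cap I_2$.

Suppose that $P,P'\ll\lambda$ violate (3). There are then functions $v_n=\varphi_n(x,z)-\psi_n(y,z)$ with $P(v_n>0)\to1$ and $P'(v_n\le0)\to1$. The densities $p(x,y,z)$ and $p'(x,y,z)$ of these coordinates have common marginals, denoted by $p(x,z)$, $p(y,z)$ and $p(z)$.

Give $(x,x',y,z)$ the density $p(x,y,z)\,p'(x',y,z)/p(y,z)$, taken as zero where the denominator vanishes. Let $\pi$ be the law of $(x,x',z)$. With probability tending to one, $\varphi_n(x,z)>\psi_n(y,z)\ge\varphi_n(x',z)$. Hence the sets

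$$G_n=\{\varphi_n(x,z)>\varphi_n(x',z)\}$$

satisfy $\pi(G_n)\to1$.

Let $\alpha$ be the pm with density $p(x,z)\,p(x',z)/p(z)$. The measure $\pi$ has a density with respect to the same product measure, and the density of $\alpha$ is positive $\pi$-a.e. Thus $\pi\ll\alpha$.

Let $\Gamma_{n,z}$ be the conditional distribution function of $\varphi_n(x,z)$ given $z$, and put

$$\eta_n=\Gamma_{n,z}(\varphi_n(x,z))-\Gamma_{n,z}(\varphi_n(x',z)).$$

The pairs $(x,z)$ and $(x',z)$ have the same law, so $\int\eta_n\,d\pi=0$. Also $|\eta_n|\le1$, and $\eta_n\ge0$ on $G_n$. Therefore $\int|\eta_n|\,d\pi\le2(1-\pi(G_n))\to0$, and

$$\pi(G_n\cap\{\eta_n\le\varepsilon\})\to1\qquad\text{for every }\varepsilon>0.$$

On the other hand, a distribution function $\Gamma$ assigns mass at most $\varepsilon$ to the set $\{r>t:\Gamma(r)-\Gamma(t)\le\varepsilon\}$, for any $t$. Conditioning on $(x',z)$ under $\alpha$ gives

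$$\alpha(G_n\cap\{\eta_n\le\varepsilon\})\le\varepsilon\qquad\text{for all }n.$$

For small $\varepsilon$, the last two displays contradict $\pi\ll\alpha$.

(ii) Example 1 below gives pm's $P,Q,R$ of full support on $\mathbb N_0^3$ with the required properties for the three one-dimensional marginals. We transfer them to $X$ by the additive device familiar from secret sharing.

Each $(X_i,\lambda_i)$ carries three independent random variables $\theta_{i1},\theta_{i2},\theta_{i3}$, uniform on $\mathbb R/\mathbb Z$. For $j=1,2,3$, put $\sigma_j=\sum_{i\in I_j}\theta_{ij}$. These variables are independent and uniform under $\lambda$, and $\sigma_j$ is a function of $x_{I_j}$. Moreover, for any $l\le k$, the variables $\sigma_j$ with $j\ne l$ remain independent and uniform given $x_{I_l}$. This is because each contains its own summand $\theta_{ij}$ with $i\in I_j\setminus I_l$.

Choose a measurable map $q:\mathbb R/\mathbb Z\to\mathbb N_0$ whose distribution $\kappa$ has full support, and put $S=(q(\sigma_1),q(\sigma_2),q(\sigma_3))$. For a pm $M$ on $\mathbb N_0^3$ with marginals $M_1,M_2,M_3$, define the pm $\hat M$ by

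$$\frac{d\hat M}{d\lambda}=\frac{M(S)}{\kappa(S_1)\kappa(S_2)\kappa(S_3)} .$$

The $S$-image of $\hat M$ is $M$, and $M\mapsto\hat M$ preserves divergences. The $I_l$-marginal of $\hat M$ has density $M_l(S_l)/\kappa(S_l)$ if $l\le3$, and density $1$ if $l>3$. Thus $\hat P$ and $\hat R$ lie in one linear family $\mathcal L$.

The $S$-image of any $P'\in\mathcal L$ has the marginals of $R$. By the data processing inequality,

$$D(P'\|\hat Q)\ge D(R\|Q)=D(\hat R\|\hat Q).$$

So $\hat R$ is the I-projection of $\hat Q$, which is equivalent to $\lambda$, and the strict inequality of Example 1 holds for $\hat P$. ∎

## 7. Examples

**Example 1** (three marginals). On $X=\mathbb N_0^3$, where $\mathbb N_0=\{0,1,2,\dots\}$, let

$$w^+=\sum_{n\ge0}2^{-n}\delta_{(n,n,n+1)},\qquad w^-=\sum_{n\ge1}2^{-n}\big(\delta_{(n,0,n)}+\delta_{(0,n,n)}\big).$$

For both measures, the first two marginals give mass $2^{-n}$ to $n\ge0$, and the third gives mass $2^{1-n}$ to $n\ge1$.

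Put $b(0)=0$ and $b(n)=2^n$ for $n\ge1$, and let $g(x,y,z)=b(z)-b(x)-b(y)$. The function $g$ vanishes on the supports of $w^+$ and $w^-$, except that $g(0,0,1)=2$.

Let $\rho$ have mass $4^{-n}$ at $(n,n,n+1)$, and mass $4^{-x-y-z}e^{-b(x)-b(y)}$ at every other point $(x,y,z)$. Both $b(x)+b(y)+b(z)$ and $e^{-g}$ are $\rho$-integrable. With $c=2+\rho(X)$, define

$$R=\frac{w^-+\rho}{c},\qquad P=\frac{w^++\rho}{c},\qquad Q=\frac{e^{-g}R}{Z},\qquad Z=\int e^{-g}dR .$$

These pm's have full support, and $P,R$ have the same marginals. The divergence $D(R\|Q)=\int g\,dR+\ln Z$ is finite. So is $D(P\|R)$, since $dP/dR$ equals $1+2^n$ at $(n,n,n+1)$ and is at most $1$ elsewhere.

To see that $R$ is the I-projection of $Q$, consider the bounded functions

$$g_t=\min\{b(z),t\}-\min\{b(x),t\}-\min\{b(y),t\},\qquad t>0.$$

They vanish on the support of $w^-$, and satisfy $g_t\le g^+$ and $|g_t|\le b(x)+b(y)+b(z)$. If $P'$ has the marginals of $R$, then (4) and dominated convergence give

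$$D(P'\|Q)\ge\int g_t\,dR-\ln\int e^{g_t}dQ\ \longrightarrow\ \int g\,dR+\ln Z=D(R\|Q)$$

as $t\to\infty$. Nevertheless,

$$D(P\|Q)-D(P\|R)-D(R\|Q)=\int g\,d(P-R)=\frac2c>0 .$$

**Example 2** (two marginals without domination). We use the irrational rotation familiar from optimal transport [1]. On $(\mathbb R/\mathbb Z)^2$, let $A=\{(x,x)\}$ and $B=\{(x,x+\theta)\}$ with $\theta$ irrational. Both sets carry pm's with uniform marginals. Finitely supported pm's on $A$ and $B$ with equal marginals would give a finitely supported pm invariant under the rotation, and there is none. Thus (v) fails. By Theorem 1, domination by a product measure cannot be omitted from Theorem 3(i).

**Example 3** (all power moments). Let $X\subseteq\mathbb R$ be a Borel set and $f_i(x)=x^i$, $i\ge1$. The points $f(x)$ are affinely independent, so disjoint subsets of $X$ have disjoint convex hulls under $f$. If $P\ne P'$ have equal moments, the normalized positive and negative parts of $P-P'$ therefore violate (v). Hence the assertions of Theorem 1 hold if and only if every solvable moment problem on $X$ is determinate. On $\mathbb R$ they hold for the first $d$ moments, for every $d$, and fail for the full sequence.

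**Example 4** (means in a Banach space). In an infinite-dimensional separable Banach space, take a basic sequence $x_n\to0$ and put $a=\sum_{n\ge1}2^{-n}x_n$. Let $X=\{0,a,x_1,x_2,\dots\}$, and let $f$ be a sequence of continuous linear functionals separating the points of the Banach space. Linear families on $X$ consist of the pm's with a given Bochner mean. The pm's $\delta_a$ and $\sum_n2^{-n}\delta_{x_n}$ have the same mean, but $a$ is not in the span of the $x_n$, so (v) fails. The identity thus fails in every such space, for some compactly supported pm's.

## Appendix A

*Proof of Lemma 7.* Let $P,P'$ have the same mean and be carried by $A,B$. Put $\nu=P+P'$, and let $s=1$ on $A$ and $s=-1$ elsewhere. Choose $c_i>0$ so that $\Psi=1+\sum_ic_i|f_i|$ is $\nu$-integrable. Removing a null set from $A$ and $B$, we may assume that $\Psi$ is finite on $A\cup B$.

Fix a Polish topology generating $\mathcal X$. By Lusin's theorem, there are increasing compact sets $K_n\subseteq A\cup B$ such that $s$, $\Psi$ and all $f_i$ have continuous restrictions to $K_n$, and $\int_{X\setminus K_n}\Psi\,d\nu\le2^{-n}$. The function

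$$J=1+\sum_{n\ge1}1_{X\setminus K_n}$$

is lower semicontinuous, and $\int J\Psi\,d\nu<\infty$.

Let $\mathcal M$ be the set of nonnegative Borel measures $m$ with $\int J\,dm\le1$. It is convex and weakly closed, and its members satisfy $m(X)\le1$ and $m(X\setminus K_n)\le1/n$. By Prokhorov's theorem, $\mathcal M$ is weakly compact.

For $v\in V$, let $\varphi_v=sv/\Psi$ on $A\cup B$ and $\varphi_v=0$ elsewhere. This function is bounded. By Tietze's theorem, it agrees on $K_n$ with a continuous function on $X$ having the same bound. The integrals of the two functions differ by at most $2\sup|\varphi_v|/n$, uniformly on $\mathcal M$. So $m\mapsto\int\varphi_v\,dm$ is continuous on $\mathcal M$, and

$$\mathcal M_0=\Big\{m\in\mathcal M:\int\varphi_v\,dm=0\text{ for all }v\in V\Big\}$$

is compact and convex. It contains a positive multiple of $\Psi\nu$. By the Krein–Milman theorem, it has a nonzero extreme point $m$.

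The signed measure $w=(s/\Psi)m$ is nonzero and annihilates $V$. Its positive and negative parts are carried by $A$ and $B$, and have equal mass because $1\in V$.

Suppose that $h$ is bounded and $hw$ annihilates $V$. Put $\bar h=\int hJ\,dm\big/\int J\,dm$. For small $\varepsilon>0$, both measures $(1\pm\varepsilon(h-\bar h))m$ belong to $\mathcal M_0$. Extremality gives $h=\bar h$ $m$-a.e., which is (b). Normalizing $w$ gives (a). ∎
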